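# Model Agreement via Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

How different can the predictions of two independently trained models be? Eaton, Goel, Hussing, Kearns, Roth, Sengupta and Sorrell (2026) bound this *disagreement* by the local learning curve. In expectation, two stacked ensembles of $k$ base models disagree by at most four times the error saved by doubling $k$. We give a three-step proof of this theorem, with the same hypotheses and the same optimal constant. The drop in the learning curve is exactly the mean squared distance from either ensemble to a common third model, so the theorem is the triangle inequality.

We also recover their learning-curve bounds for neural networks, regression trees and strongly convex losses. Their remaining headline result, an $O(1/k)$ bound for gradient boosting, is false as stated in their arXiv version. We give a counterexample and prove two corrected bounds.

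## 1 Introduction

Running a learning algorithm twice on fresh data can produce models of equal accuracy that make different predictions. This is studied as the Rashomon effect (Breiman, 2001) and as predictive multiplicity (Marx, Calmon and Ustun, 2020). Eaton et al. (2026) measure it by $D(f_1,f_2)=\mathbb E[(f_1(x)-f_2(x))^2]$. They show that it is small whenever doubling the complexity of the model would gain little accuracy.

We ask how little is needed to prove this. All theorem numbers and comparisons refer to the February 2026 arXiv version of their paper. We have not examined the text of the later proceedings version.

### 1.1 Our Results

Eaton et al. present one method and four applications. We take as their main theorem the local learning-curve bound, which underlies three of the four. For stacking, where they also show that it is tight, it reads

$$\mathbb E\,D(f_1,f_2)\le 4(\bar R_k-\bar R_{2k}),$$

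where $\bar R_t$ is the expected error of a stack of $t$ independent base models (their Theorem 3.1).

#### 1.1.1 The Projection Argument

The original proof, the only earlier one we know, has two stages.

1. It establishes a midpoint identity and an anchoring corollary, and applies them to the average of the two ensembles.
2. It takes expectations by an exchangeability argument. This conditions on the pooled base models, regenerates the two runs by a random permutation, and introduces a random subset to undo the conditioning.

Our proof uses neither stage. Let $f^*$ be the least-squares fit on all $2k$ base models. Pythagoras gives the identity

$$\mathbb E\|f_i-f^*\|^2=\bar R_k-\bar R_{2k}\qquad(i=1,2).$$

So both runs lie on a sphere around $f^*$, and the constant $4$ is the squared ratio of diameter to radius. The same identity gives two-sided bounds for ensembles that differ in size or share base models (Corollary 3.2).

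#### 1.1.2 Gradient Boosting

Theorem 4.5 of Eaton et al. asserts that two $k$-step boosting runs with an exact weak learner disagree by at most $32(\tau^*)^2/k$. Here $\tau^*$ is the atomic norm of the optimal predictor. In Section 4 we construct instances with $\tau^*\le5$ and disagreement at least $1/(2\sqrt k)$, so this statement has no proof. We then prove a $k^{-1/3}$ rate for the same algorithm. We also prove the asserted bound, with $8$ in place of $32$, when each iterate is rescaled.

#### 1.1.3 Networks, Trees and Generalizations

Section 5 derives the bounds for networks and trees by projection. The original proofs there are already short, and we claim no saving. Section 6 treats strongly convex losses. There we keep the original midpoint idea and remove the exchangeability argument.

### 1.2 Additional Related Work

**Error Gaps as Distances.** Lemma 2.1 is the textbook property of projections. Kearns, Roth and Ryu (2025) use its equality case to show that successive least-squares learners with similar errors make similar predictions. The pooled fit $f^*$ already appears in Eaton et al., where its error is a lower bound on the error of the midpoint. Our change is to measure distances to $f^*$ directly. Their midpoint identity is a case of the ambiguity decomposition of Krogh and Vedelsby (1994).

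**Greedy Approximation.** Boosting for squared loss with exact line search is matching pursuit, also called the pure greedy algorithm. DeVore and Temlyakov (1996) proved that its squared error is $O(k^{-1/3})$. Livshitz and Temlyakov (2003) showed that it need not be $O(1/k)$, and Klusowski and Siegel (2025) found the sharp exponent.

Those lower bounds concern the error of one run, whereas we need two runs that differ. We borrow their strategy of choosing the residuals first and building the weak learners around them. Our example is short because Eaton et al. allow weak learners of norm less than one. The rescaled algorithm and its $1/k$ rate with an exact oracle are due to Petrova (2016). None of our proofs relies on a cited theorem.

## 2 Preliminaries and the Projection Lemma

Let $(x,y)\sim P$ with $\mathbb E[y^2]<\infty$. A model is a square-integrable function of $x$. Write $\langle u,v\rangle=\mathbb E_P[uv]$, with norm $\|\cdot\|$, and put

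$$\mathrm{MSE}(f)=\|y-f\|^2,\qquad R(\mathcal F)=\inf_{f\in\mathcal F}\mathrm{MSE}(f),\qquad D(f_1,f_2)=\|f_1-f_2\|^2.$$

The linear span of a collection $G$ of models is $V(G)$. For any model $f^*$, the triangle inequality gives

$$D(f_1,f_2)\le 2\|f_1-f^*\|^2+2\|f_2-f^*\|^2. \tag{1}$$

**Lemma 2.1 (Pythagoras).** *Let $f^*$ minimize $\mathrm{MSE}$ over a convex set $K$. Then every $f\in K$ satisfies*

$$\|f-f^*\|^2\le \mathrm{MSE}(f)-\mathrm{MSE}(f^*).$$

*If $K$ is a linear space, then equality holds and $y-f^*\perp K$.*

*Proof.* The right side minus the left side is $2\langle f^*-y,f-f^*\rangle$. This is the derivative of $\lambda\mapsto\mathrm{MSE}(f^*+\lambda(f-f^*))$ at $0$. It is nonnegative because $0$ is a minimizer on $[0,1]$. If $K$ is linear, then $0$ is a minimizer on $\mathbb R$, so the derivative vanishes. ∎

## 3 The Main Theorem: Stacking

Let $Q$ be any distribution over models. A stacking run draws base models independently from $Q$ and returns the least-squares fit in their span. Let $\bar R_t=\mathbb E_{G\sim Q^t}[R(V(G))]$, which lies in $[0,\|y\|^2]$. Expectations in this section are over the base models.

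### 3.1 The Agreement Bound

**Theorem 3.1 (Agreement for stacking; Eaton et al., Theorem 3.1).** *Let $G,G'\sim Q^k$ be independent, and let $f_1,f_2$ minimize $\mathrm{MSE}$ over $V(G)$ and $V(G')$ respectively. Then*

$$\mathbb E\,D(f_1,f_2)\le4(\bar R_k-\bar R_{2k}).$$

*Proof.* Let $f^*$ be the least-squares fit in the finite-dimensional space $V(G\cup G')$. This space contains $f_1$ and $f_2$, so by Pythagoras

$$\|f_i-f^*\|^2=\mathrm{MSE}(f_i)-\mathrm{MSE}(f^*).$$

The right side has expectation $\bar R_k-\bar R_{2k}$, because $f_i$ is fit on $k$ independent draws from $Q$ and $f^*$ on $2k$. Now take expectations in (1). ∎

The argument does not need the runs to be symmetric. Let $g_1,g_2,\ldots$ be independent draws from $Q$, and let $f_S$ be the fit on $(g_i)_{i\in S}$.

**Corollary 3.2 (Unequal and overlapping ensembles).** *Fix finite index sets $S,T$. Put $a=\bar R_{|S|}-\bar R_{|S\cup T|}$ and $b=\bar R_{|T|}-\bar R_{|S\cup T|}$. Then*

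$$(\sqrt a-\sqrt b)^2\le\mathbb E\,D(f_S,f_T)\le(\sqrt a+\sqrt b)^2.$$

*Proof.* In the norm $(\mathbb E\|\cdot\|^2)^{1/2}$, Pythagoras places $f_S$ and $f_T$ at distances $\sqrt a$ and $\sqrt b$ from $f_{S\cup T}$. Apply the triangle inequality in both directions. ∎

### 3.2 Tightness

The next example is that of Eaton et al. Passing to a limit replaces their collision estimates.

**Theorem 3.3 (The constant is optimal; Eaton et al., Theorem 3.2).** *For every $k\ge1$ and $\varepsilon>0$, some $P$ and $Q$ satisfy $\bar R_k>\bar R_{2k}$ and $\mathbb E\,D(f_1,f_2)\ge(4-\varepsilon)(\bar R_k-\bar R_{2k})$.*

*Proof.* Take orthonormal models $e_0,\ldots,e_m$ and $\sigma>0$. Let $y=e_0$, and let $Q$ be uniform on $\{e_0+\sigma e_i:1\le i\le m\}$.

The fit on $t$ distinct base models is their sum divided by $t+\sigma^2$, since this leaves a residual orthogonal to each of them. Its error is $\sigma^2/(t+\sigma^2)$. Two fits on disjoint sets of $k$ distinct models disagree by $2k\sigma^2/(k+\sigma^2)^2$.

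As $m\to\infty$, all $2k$ draws are distinct with probability tending to one. All errors and disagreements are at most $4$. Hence

$$\frac{\mathbb E\,D(f_1,f_2)}{\bar R_k-\bar R_{2k}}\longrightarrow\frac{2k\sigma^2/(k+\sigma^2)^2}{\sigma^2/(k+\sigma^2)-\sigma^2/(2k+\sigma^2)}=\frac{4k+2\sigma^2}{k+\sigma^2}.$$

This exceeds $4-\varepsilon$ for small $\sigma$. ∎

## 4 Gradient Boosting

Let $\mathcal C=-\mathcal C$ be a class of weak learners with $0<\|g\|\le1$. For an iterate $h_t$, write $r_t=y-h_t$ and $M_t=\sup_{g\in\mathcal C}\langle r_t,g\rangle$. Boosting starts at $h_0=0$. At step $t$, an oracle returns any $g_t\in\mathcal C$ with

$$c_t:=\langle r_{t-1},g_t\rangle\ge M_{t-1}-\varepsilon_t,$$

and the update is $h_t=h_{t-1}+\alpha_tg_t$ with $\alpha_t=c_t/\|g_t\|^2$. Primes denote a second run.

Let $f^*$ minimize $\mathrm{MSE}$ over $V(\mathcal C)$. Its atomic norm $\tau^*$ is the infimum of $\sum_j|a_j|$ over expansions $f^*=\sum_ja_js_j$ with $s_j\in\mathcal C$. Theorem 4.5 of Eaton et al. asserts that

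$$D(h_k,h_k')\le\frac{32(\tau^*)^2}{k}+2\sum_{t=1}^k\big(\varepsilon_t^2+(\varepsilon_t')^2\big). \tag{2}$$

Put $E_t=\mathrm{MSE}(h_t)-\mathrm{MSE}(f^*)$. Line search gives $E_{t-1}-E_t=\alpha_tc_t\ge c_t^2$, and Lemma 2.1 gives

$$E_t=\|f^*-h_t\|^2=\langle r_t,f^*-h_t\rangle\le\tau^*M_t-\langle r_t,h_t\rangle. \tag{3}$$

In particular, $D(h_k,h'_k)\le2E_k+2E_k'$ by (1).

The difficulty is the term $\langle r_t,h_t\rangle$. Lemma 4.2 of Eaton et al. cancels it by averaging an inequality with a sign-reversed copy. That copy does not follow, and the gap cannot be filled.

### 4.1 A Counterexample

We steer both runs to a residual that correlates very weakly with every weak learner. At that point a tie lets one run finish while the other zigzags.

**Theorem 4.1 (Failure of the $1/k$ rate).** *For every $k\ge3$ there is an instance with $\tau^*\le5$, and two runs with all $\varepsilon_t=\varepsilon'_t=0$, such that $D(h_k,h_k')\ge1/(2\sqrt k)$. Thus (2) fails for $k>1600^2$.*

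*Proof.* Set $\theta=3/4$, $\rho=(1+\theta)/2=7/8$ and $\kappa=1-\rho^2=15/64$. Let $n$ be the least integer with $\theta^{2n}\le1/k$. Then $\theta^n>\theta/\sqrt k$. Also $n<k$, because $(16/9)^{k-1}\ge k$.

*The instance.* The features are independent signs $x_1,\ldots,x_{n+1},z$, with $\mathbb Ex_i=\theta$ and $\mathbb Ez=0$. Put $u_0=1$ and $u_j=x_1\cdots x_j$, so that $\langle u_i,u_j\rangle=\theta^{|i-j|}$. The models

$$v_j=\frac{u_j+u_{j+1}}{\sqrt{2+2\theta}}\qquad(0\le j\le n)$$

have norm one and are orthogonal to $z$. For $i\ne j$ they satisfy $\langle v_i,v_j\rangle=\rho\theta^{|i-j|-1}$.

Let $y=v_0$, and define $\phi\in(0,\pi/6)$ by $\sin\phi=\kappa\theta^n$. Let $\mathcal C$ consist of the following models and their negatives:

$$y/5,\qquad w_j=\theta^j(v_j-\rho v_{j+1})\quad(0\le j<n),\qquad p_b=v_n\sin\phi+bz\cos\phi\quad(b=-1,0,1).$$

All norms lie in $(0,1]$. Moreover $f^*=y$ and $\tau^*\le5$. For $0\le i\le n$, direct substitution gives the following values.

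| $g$ | $\theta^{-i}\lvert\langle v_i,g\rangle\rvert$ |
|---|---|
| $w_i$ | $\kappa$ |
| $w_{i-1}$ | $0$ |
| $w_j$ with $j\le i-2$ | $\rho(\rho-\theta)/\theta^2=7/36$ |
| $w_j$ with $j>i$ | $\theta^{2(j-i)-1}\rho(1-\rho\theta)\le231/1024$ |
| $y/5$ | at most $\rho/(5\theta)=7/30$ |
| $p_b$ | at most $\kappa\theta^{n-i}$, with equality if $i=n$ |

No entry exceeds $\kappa$.

*The first $n$ steps.* Suppose the residual is $\rho^iv_i$ with $i<n$. By the table, an exact oracle may return $w_i$. Since $v_i=\theta^{-i}w_i+\rho v_{i+1}$ is an orthogonal decomposition, the next residual is $\rho^{i+1}v_{i+1}$. Both runs proceed in this way to the residual $\rho^nv_n$, where $p_0$ and $p_1$ both have maximal correlation.

*The remaining steps.* The first run takes $p_0$. It fits $y$ exactly and never moves again. The second run takes $p_1$, which multiplies its squared residual norm by $1-\sin^2\phi$.

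Its residual $r$ now lies in the plane of $v_n$ and $z$, and is orthogonal to one of $p_1,p_{-1}$. Since $\langle p_1,p_{-1}\rangle=-\cos2\phi$, the other has absolute correlation $\|r\|\sin2\phi$ with $r$. Every weak learner besides $\pm p_{\pm1}$ is orthogonal to $z$. By the table, its correlation is at most $\|r\|\sin\phi$, which is smaller. By induction, the run alternates between the directions $p_1$ and $p_{-1}$, multiplying $\|r\|^2$ by $1-\sin^22\phi$ each time.

All these factors are at least $1-4\kappa^2\theta^{2n}\ge1-1/(4k)$. As $\rho^2\ge\theta$,

$$D(h_k,h_k')=\|r'_k\|^2\ge\rho^{2n}\Big(1-\frac1{4k}\Big)^k\ge\frac34\,\theta^n\ge\frac1{2\sqrt k}.\qquad∎$$

### 4.2 Two Corrected Bounds

With an exact oracle, the unchanged algorithm still drives disagreement to zero. The next proof adapts the argument of DeVore and Temlyakov (1996) to additive oracle errors.

**Theorem 4.2 (Agreement for gradient boosting).** *If all $\varepsilon_t,\varepsilon_t'\le\varepsilon$, then*

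$$D(h_k,h_k')\le4(\tau^*)^2k^{-1/3}+4\varepsilon\tau^*k^{1/3}.$$

*Proof.* Since $E_k\le E_0=\|f^*\|^2\le(\tau^*)^2$, we may assume $\tau^*>0$. Put $B=\tau^*k^{1/3}$. It suffices to show that $E_k\le B^2/k+\varepsilon B$. With $b_t=\tau^*+\sum_{s\le t}|\alpha_s|$, inequality (3) gives

$$E_{t-1}\le b_{t-1}M_{t-1}\le b_{t-1}(|c_t|+\varepsilon).$$

If $b_k\le B$, then $E_k\le B(|\alpha_t|+\varepsilon)$ for every $t\le k$. Averaging over $t$ finishes this case.

Otherwise, let $e$ be the non-increasing piecewise linear function with $e(b_t)=E_t$. Its slope on $(b_{t-1},b_t)$ is $-|c_t|$, so there $(b\,e(b))'=e(b)-b|c_t|\le\varepsilon b$. Integrating from $\tau^*$ to $B$ yields

$$E_k\le e(B)\le(\tau^*)^3/B+\varepsilon B=B^2/k+\varepsilon B.\qquad∎$$

For an exact oracle, the worst-case rate therefore lies between $k^{-1/2}$ and $k^{-1/3}$. We do not determine it. The rescaling of Petrova (2016) restores the rate $1/k$ by making the last term of (3) vanish.

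**Theorem 4.3 (Agreement for rescaled boosting).** *Suppose that after each update, the iterate is replaced by its scalar multiple of least error. Then (2) holds with $8$ in place of $32$.*

*Proof.* Now $\langle r_t,h_t\rangle=0$ by Lemma 2.1, and still $E_{t-1}-E_t\ge c_t^2$. Put $F_t=E_t-\sum_{s\le t}\varepsilon_s^2$. By (3),

$$E_{t-1}^2\le(\tau^*)^2(c_t+\varepsilon_t)^2\le2(\tau^*)^2(F_{t-1}-F_t).$$

If $F_k>0$, then $0<F_t\le F_{t-1}\le E_{t-1}$ for all $t\le k$. Dividing by $F_tF_{t-1}$ gives $1\le2(\tau^*)^2(1/F_t-1/F_{t-1})$. Summing over $t$ gives $F_k\le2(\tau^*)^2/k$, which also holds if $F_k\le0$. Substitute into $D(h_k,h'_k)\le2E_k+2E'_k$. ∎

## 5 Neural Networks and Regression Trees

Let $\mathcal F_n$ be either of two classes:

- feed-forward ReLU networks with at most $n$ internal nodes and an affine output node;
- axis-aligned regression trees of depth at most $n$, with leaf values in $[0,1]$.

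These classes need not be convex, so we project onto a segment. The constructions in the next lemma are those of Eaton et al.

**Lemma 5.1 (Segment closure).** *If $f_1,f_2\in\mathcal F_n$ and $\lambda\in[0,1]$, then $(1-\lambda)f_1+\lambda f_2\in\mathcal F_{2n}$.*

*Proof.* For networks, place the two side by side and merge their output nodes with weights $1-\lambda$ and $\lambda$. For trees, attach the second tree below every leaf of the first, and label each new leaf by the weighted average of the two predictions. ∎

**Theorem 5.2 (Agreement for networks and trees; Eaton et al., Corollaries 5.2 and 5.4).** *If $f_1,f_2\in\mathcal F_n$ both have error at most $R(\mathcal F_n)+\varepsilon$, then*

$$D(f_1,f_2)\le4\big(R(\mathcal F_n)-R(\mathcal F_{2n})+\varepsilon\big).$$

*Proof.* Let $f^*$ minimize $\mathrm{MSE}$ on the segment from $f_1$ to $f_2$. It lies in $\mathcal F_{2n}$, so Lemma 2.1 gives $\|f_i-f^*\|^2\le R(\mathcal F_n)+\varepsilon-R(\mathcal F_{2n})$. Apply (1). ∎

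## 6 Generalization to Strongly Convex Losses

Now let models take values in $\mathbb R^d$, with $\langle u,v\rangle=\mathbb E_P[u^\top v]$. Let the loss $\mathcal L$ be $\mu$-strongly convex, so that $p\mapsto\mathcal L(y,p)-\frac\mu2|p|^2$ is convex. Put $R(f)=\mathbb E[\mathcal L(y,f(x))]$, and use this risk in place of $\mathrm{MSE}$ to define $R(\mathcal F)$ and $\bar R_t$. As is implicit in the original statements, the risks that appear are finite.

Here the midpoint $\bar f=(f_1+f_2)/2$ of Eaton et al. is convenient, because it avoids proving that a pooled minimizer exists. Convexity of $R-\frac\mu2\|\cdot\|^2$ gives their inequality in one line:

$$R(f_1)+R(f_2)-2R(\bar f)\ \ge\ \frac\mu2\big(\|f_1\|^2+\|f_2\|^2-2\|\bar f\|^2\big)=\frac\mu4D(f_1,f_2). \tag{4}$$

### 6.1 Stacking, Networks and Trees

**Theorem 6.1 (General losses; Eaton et al., Theorems 6.4 and 6.10).** *Theorems 3.1 and 5.2 hold for $\mu$-strongly convex losses, with $8/\mu$ in place of $4$.*

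*Proof.* For stacking, $\bar f\in V(G\cup G')$, so the left side of (4) has expectation at most $2\bar R_k-2\bar R_{2k}$. For networks and trees, the constructions of Lemma 5.1 give $\bar f\in\mathcal F_{2n}$. The left side of (4) is then at most $2(R(\mathcal F_n)+\varepsilon-R(\mathcal F_{2n}))$. ∎

### 6.2 Frank–Wolfe Boosting

Assume also that $\nabla_p\mathcal L$ is $L$-Lipschitz in $p$, and write $\nabla R(h)=\nabla_p\mathcal L(y,h(x))$. Fix $\tau>0$, and let $K$ be the closed convex hull of $\tau\mathcal C$. Starting from $h_0=0$, set

$$h_t=h_{t-1}+\alpha_t(g_t-h_{t-1}),\qquad\alpha_t=\frac2{t+1},$$

where $g_t\in K$ minimizes $\langle\nabla R(h_{t-1}),\cdot\rangle$ over $K$ to within $\tau\varepsilon_t$.

This is the oracle property used in Theorem 6.9 of Eaton et al. It holds for $g_t=\tau s_t$, where $s_t\in\mathcal C$ is an $\varepsilon_t$-approximate answer. Their algorithm also divides $s_t$ by its atomic norm, which can only help unless $s_t$ is an ascent direction. In that case every weak learner has correlation below $\varepsilon_t$, so the property holds with $2\varepsilon_t$.

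**Theorem 6.2 (Frank–Wolfe agreement).** *Any two runs with this oracle property satisfy*

$$D(h_k,h'_k)\le\frac{64L\tau^2+8\tau\sum_{t=1}^k(\varepsilon_t+\varepsilon_t')}{\mu(k+1)}.$$

*Proof.* We use the standard Frank–Wolfe recursion (see Jaggi, 2013). Let $\bar f=(h_k+h_k')/2\in K$ and $E_t=R(h_t)-R(\bar f)$. The oracle property and convexity give $\langle\nabla R(h_{t-1}),g_t-h_{t-1}\rangle\le-E_{t-1}+\tau\varepsilon_t$. Since $\|g_t-h_{t-1}\|\le2\tau$, smoothness gives

$$E_t\le(1-\alpha_t)E_{t-1}+\alpha_t\tau\varepsilon_t+2L\tau^2\alpha_t^2.$$

Multiplying by $t(t+1)$, for $t\le k$, yields

$$t(t+1)E_t\le(t-1)tE_{t-1}+2k\tau\varepsilon_t+8L\tau^2.$$

This telescopes to $(k+1)E_k\le8L\tau^2+2\tau\sum_t\varepsilon_t$. Add the same bound for the second run and apply (4). ∎
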